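# On the Integrality Gap of the Directed Cut LP for k-Edge Connected Multigraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider buying a minimum cost $k$-edge connected spanning multigraph in a digraph on $n$ vertices. Costs are arbitrary and nonnegative, and each edge may be bought any number of times. We prove that the cut LP for this problem has integrality gap $1+O(\log^2 n/k)$. The exponent of $k$ is best possible. For the same problem on mixed graphs we obtain the bound $2+O(\log^2 n/k)$. These are existence results, and we do not claim that the rounding procedure runs in polynomial time.

## 1 Introduction

Gabow [5] proved that every nonzero extreme point of a crossing supermodular directed cut LP has a coordinate of at least $1/3$. He also showed that rounding up the largest coordinates can lose a factor of 3 for $k$-edge connectivity, whatever the value of $k$. This paper asks how much must really be lost when $k$ is large. We treat the multigraph problem, *$k$-ECSM*, in which edges have no upper bounds. We show that integrality costs no more than $O(\log^2 n)$ extra units of connectivity.

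### Previous Work

The classical ratio for directed $k$-edge connectivity is 2 [4, 11]. Melkonian and Tardos [16] extended it to crossing supermodular requirements by applying Frank's integrality theorem [3] twice. They also carried Jain's iterated rounding [9] over to digraphs, and [5] gives the tight analysis. Hajiaghayi and Yun [7] recently obtained $2-\epsilon$ relative to the LP for $k=1$, for a tiny constant $\epsilon$. Taking $k$ copies gives the same ratio for $k$-ECSM. For unit costs the ratios $1+2/k$ [6] and $1+1/k$ [13] follow from the sparsity of extreme points. Sparsity alone gives no such bound for general costs.

For undirected $k$-ECSM, Karlin, Klein, Oveis Gharan and Zhang [10] proved the ratio $1+O(1/\sqrt k)$. Hershkowitz, Klein and Zenklusen [8] reached $1+O(1/k)$, and Kumar and Swamy [12] improved the constant. The last two arguments rely on the symmetry of undirected cuts.

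### Our Results

Our main result, Theorem 3.1, bounds the integrality gap of directed $k$-ECSM by $1+O(\log^2 n/k)$. Hence the optimum *value* can be estimated to within this factor in polynomial time.

The proof uses $O(\log^2 n)$ rounds, each giving up a constant amount of connectivity. When the requirement is lowered by a constant, the next extreme point has few minimal tight sets. A count of edge ends in the manner of [5] then shows that the fractional edges form long chains, in which each value determines the next. We loosen these chains by letting a sparse collection of integral edges vary. When a tight cut pins such an edge, we lengthen the edge by splitting off a path. The path is supplied by a recent lemma of Bang-Jensen, Jian, Lu and Wang [1], which descends from a theorem of Mader [15]. Progress is measured by a concave potential under mean-preserving moves, a device familiar from discrepancy theory [14].

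Section 2 collects the tools. Section 3 reduces the theorem to a single round and begins that round. Sections 4 and 5 complete it. Section 6 treats tightness and mixed graphs.

### Terminology

$G=(V,E)$ is a strongly connected digraph with $n\ge2$ vertices and nonnegative costs. Fix a root $r$. A *set* is a nonempty subset of $V-r$. Two sets *cross* if they meet and neither contains the other. $X$ *splits* $Y$ if $Y\cap X$ and $Y-X$ are both nonempty. $[P]$ is 1 if $P$ holds and 0 otherwise.

A *weighted graph* $y$ is a finite multiset of edges on $V$ with weights $y_e\ge0$. Each edge stands for a walk in $G$ and has the cost of that walk. The weights entering and leaving $X$ are $\rho_y(X)$ and $\delta_y(X)$, the *degrees* of $X$. We call $y$ *$K$-connected* if both degrees of every set are at least $K$.

To *splice* a path of unit weight edges is to replace it by one unit weight edge joining its ends. This preserves cost and increases no degree. Conversely an integral $k$-connected weighted graph expands to a $k$-ECSM of the same cost.

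## 2 Tight Sets and Paths

The cut LP minimizes the cost of $x\in\mathbf R_+^E$ subject to $x$ being $k$-connected. Its optimum is $kL$, where $L$ is the optimum for $k=1$.

For crossing sets $X,Y$ we have

$$\rho(X)+\rho(Y)\ge\rho(X\cap Y)+\rho(X\cup Y),\quad\text{and likewise for }\delta,\tag{1}$$

$$\rho(X)+\delta(Y)\ge\rho(X-Y)+\delta(Y-X).\tag{2}$$

When equality holds, it is an identity of linear forms in the edges of positive weight. If $Y$ belongs to a laminar family, each set on the right crosses fewer members than $X$ does. These facts are standard [9, 16].

Let $\mathcal I$ be a laminar family. A set is *compatible* if it crosses no member of $\mathcal I$. The *part* of $S\in\mathcal I\cup\{V\}$ is $S$ minus its children. Its *local graph* is obtained by contracting each child to a vertex and $V-S$ to a vertex $o$. The compatible sets are exactly the sets of the local graphs.

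**Lemma 2.1** *Suppose $\rho(S)=K$ for all $S\in\mathcal I$. If $\rho(X)\ge K$ and $\delta(X)\ge K'$ hold for all compatible sets, they hold for all sets.*

**Proof:** Induct on the number of members crossed. If $X$ crosses $S$ then (1) gives $\rho(X)\ge K$. Once this is known for all sets, (2) gives $\delta(X)\ge\delta(X-S)$. □

So as long as in-degrees are kept exactly, errors in out-degrees do not accumulate.

Now let $\mathcal L=\mathcal I\cup\mathcal O$ be laminar, with $\ell$ minimal members. Its *rows* are the forms $\rho(S)$, $S\in\mathcal I$, and $\delta(T)$, $T\in\mathcal O$.

If $S\in\mathcal I$ has exactly one child $S'$ in $\mathcal I$, call $S-S'$ an *$\mathcal I$-ring*. Its *ends* are the heads in $S-S'$ of edges entering $S$ and the tails in $S-S'$ of edges entering $S'$. An *$\mathcal O$-ring* and its ends are defined symmetrically. In both cases the difference of the two rows is, up to sign, the weight of the heads minus the weight of the tails.

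A *cell* is a ring that contains no member of $\mathcal L$. Each of $\mathcal I,\mathcal O$ has at most $\ell$ leaves, $\ell$ branching members and $\ell$ rings that are not cells. So the row space is spanned by the cell rows and at most $6\ell$ others.

**Lemma 2.2** *(i) No end belongs to two cells. If both ends of an edge belong to cells, then its head belongs to an $\mathcal I$-cell or its tail to an $\mathcal O$-cell.*

*(ii) Let the edges of $A$ have independent columns in the matrix formed by the rows of $\mathcal L$ and $u$ further rows. View $A$ as a graph on the cells. Let $n_0$ count the ends in no cell, $n_1$ the cells of degree 1, and $n_c$ the components that are cycles. Let $n_3$ be the sum of $d-2$ over the cells of degree $d\ge3$. Then*
$$n_0+n_3+2n_c\le n_1+12\ell+2u.$$

**Proof:** (i) Suppose the head of $e$ belongs to an $\mathcal O$-ring and $e$ enters some $S\in\mathcal I$. Laminarity puts $S$ inside that ring, so the ring is not a cell. Symmetrically, an edge whose tail belongs to an $\mathcal I$-cell leaves no member of $\mathcal O$. Both claims follow.

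(ii) Let $m$ cells have positive degree. The cell rows around a cycle are dependent, so $|A|\le m-n_c+6\ell+u$. Also $2|A|=n_0+2m+n_3-n_1$. □

The next lemma is [1, Lemma 3.5], applied to $D-e$ with $U=V(D)$.

**Lemma 2.3** *Let $D$ be a directed multigraph, $o\in W\subseteq V(D)$, and $e$ an edge leaving $o$. Let $h$ and $g$ be nonnegative integral combinations of functions $[X\cap A=\emptyset]$ with $o\in A$. Suppose every nonempty $X\subseteq V(D)$ has*
$$\rho_D(X)\ge h(X)+[X\cap W=\emptyset],\qquad \delta_D(X)\ge g(X)+[X\cap W=\emptyset].$$
*Then $e$ extends to a path, ending at its first return to $W$, whose splicing leaves $\rho\ge h$ and $\delta\ge g$. (The path may consist of $e$ alone, or may close up at $o$.)*

## 3 Upper Bound for the Integrality Gap

**Theorem 3.1** *For every $k\ge1$, $G$ has a $k$-ECSM of cost at most $(k+O(\log^2n))L$.*

Let $q(t)=\{t\}(1-\{t\})$, where $\{t\}$ is the fractional part. Put $\psi=\sqrt q$ and $\Phi(x)=\sum_e\psi(x_e)$. Fix a sufficiently small constant $\eta$ with $1/\eta$ integral, and let
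$$\lambda=\eta^{-2},\qquad\tau=\eta^{-3}.$$
In the proof of the next lemma, constants hidden by $O,\Omega,\Theta$ do not depend on $\eta$, and $o(\cdot)$ refers to $\eta\to0$.

**Lemma 3.2** *There is a constant $\gamma>0$ with the following property. Let $K>2\tau$ be an integer. Let $x$ be $(K+6\tau)$-connected, with at most $n^2$ fractional edges. Then there is a random $(K-2\tau)$-connected $x'$ whose expected cost is at most the cost of $x$, and*
$$\mathbf E\,\Phi(x')\le\Phi(x)-\gamma\,(\Phi(x)-1)/\log n .$$

**Proof of Theorem 3.1:** Start with an optimum LP solution for connectivity $k+8\tau T$ and apply the lemma $T$ times. Before and after each round, merge parallel edges and let each edge stand for a shortest path. This increases neither the cost nor $\Phi$, since $\psi$ is subadditive. For a suitable $T=O(\log^2n)$ we reach a $k$-connected graph with $\mathbf E\,\Phi\le2$.

Round each weight to the nearest integer. The total change is at most $\Phi$, and every edge costs at most $L$. Then add $\lceil\Phi\rceil$ copies of a strongly connected subgraph of cost at most $2L$. The result is $k$-connected and has expected cost at most $(k+8\tau T+8)L$. □

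### The First Extreme Point

We begin the proof of Lemma 3.2. For $0<s<1$ and $0\le t\le1$ let
$$B(s,t)=\psi(s)+\psi'(s)(t-s)-\psi(t)\ge0.$$
A *move* in a polytope replaces the current point by a random extreme point whose mean is the current point. Moves preserve expected cost. If moves take a weight $s$ to $t$, then $\mathbf E\,\psi(t)=\psi(s)-\mathbf E\,B(s,t)$. We need two estimates:

$$|s-t|\le q(t)+2B(s,t),\tag{3}$$

$$B(s,t)\ge\sigma^2\sqrt\varphi/64\quad\text{if } q(s)\le3\varphi,\ |s-t|\ge\sigma\varphi,\ 0\le\sigma\le1.\tag{4}$$

For (3) write $s=\sin^2a$, $t=\sin^2b$ and $w=|\sin(a-b)|$. Then $B=w^2/\sin2a\ge w^2$ and $|s-t|=w\sin(a+b)\le w(2\psi(t)+w)$. Estimate (4) follows from $\psi''=-q^{-3/2}/4$.

Break $x$ into unit edges and edges of weight in $(0,1)$. Let the latter vary in $[0,1]$ subject to $K$-connectivity, and move to an extreme point $\bar x$. Let $F$ be the set of edges that are still fractional, and let $\Gamma=\sum B(x_e,\bar x_e)$.

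For $\varphi=1/8,1/16,\dots$ let $N_\varphi$ count the edges with $\varphi<q(\bar x_e)\le2\varphi$. Choose $\varphi$ to maximize $M=N_\varphi\sqrt\varphi$. Call these $N=N_\varphi$ edges *marked*. Summing over the scales gives
$$\sum q(\bar x_e)=O(M),\qquad\Phi(\bar x)\le1+O(M\log n),$$
where the term 1 covers the edges with $q\le n^{-4}$.

If $\Gamma\ge M$ we take $x'=\bar x$. Otherwise we will lower the expected potential by a further constant multiple of $M$. This proves Lemma 3.2, because
$$\Phi(x)=\mathbf E[\Gamma+\Phi(\bar x)]\le1+O(\log n)\,\mathbf E[\Gamma+M].$$

So fix $\bar x$ with $\Gamma<M$. By (3), $\sum|x_e-\bar x_e|=O(M)=O(N)$. We use *few* to mean $O(N/\tau)$.

Take a maximal laminar family $\mathcal I\cup\mathcal O$ with $\rho_{\bar x}=K$ on $\mathcal I$ and $\delta_{\bar x}=K$ on $\mathcal O$. By (1) and (2) its rows span all tight constraints. Hence the columns of $F$ are independent. In particular every edge of $F$ enters a member of $\mathcal I$ or leaves a member of $\mathcal O$.

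Each minimal member has lost at least $6\tau$ in degree, so there are few of them. Integrality of the rows gives $n_1=0$ in Lemma 2.2. Call a cell with exactly two ends of $F$ a *tie*. All but few ends of $F$ belong to ties, and the ties join $F$ into few paths and cycles. The two edges of a tie have the same value of $q$, so the marked edges make up entire paths and cycles. Call their ties *marked*.

By Lemma 2.2(i), after possibly reversing all edges, at least $N/3$ marked edges have their heads in $\mathcal I$-ties.

The constraints $\delta(X)\ge K$ with integral bounds define an integral polytope [3]. Write $\bar x$ as a convex combination of its integral points. One of these, $z$, has $\sum|z_e-\bar x_e|\le2\sum q(\bar x_e)$. Like all of them it has $\delta_z=K$ on $\mathcal O$.

From now on $y$ denotes the current weights, initially $\bar x$. An edge $e\in F$ has *mass*
$$|x_e-z_e|+|y_e-z_e|+q(\bar x_e),$$
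which is linear in $y_e\in[0,1]$. Any other edge of $x$ has the constant mass $|x_e-z_e|$. The mass of a set is the total mass of the edges of $x$ that meet it. The total mass is $O(N)$.

The *load* of a set is its mass plus the absolute offsets of the probes with an end in it. Probes are defined in Section 4, and there are none yet. A set is *light* if its load is at most $\tau$. The total load will always be $O(N)$, so any disjoint family has few sets that are not light.

A *block* is a stretch of $2\lambda$ consecutive marked edges, together with the ties between them. We require that its $\mathcal I$-ties be light, and that its central tie, the *junction*, be an $\mathcal I$-tie with a head among its two ends. Only $O(\eta N)$ edges lie within distance $2\lambda$ of a path end, of an $\mathcal I$-tie that is not light, or of one chosen point on each cycle. So we can greedily choose $J=\Theta(N/\lambda)$ disjoint blocks.

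Now "few" means $O(\eta J)$. Our goal is to lower the expected potential by a constant multiple of $J\sqrt\varphi$.

## 4 Probes

The family $\mathcal I$ will only grow. We also keep a family $\mathcal P$ of compatible sets with $\delta_y=K$. It starts as $\mathcal O$ and only shrinks.

### Passing Through a Ring

Consider an $\mathcal I$-ring $R=S-S'$. Its local graph has vertices $R$, $o$ and $t$, where $t$ is the contracted $S'$. We use the following terms.

- An edge from $o$ to $R$ or from $R$ to $t$ is *forward*.
- An edge of $F$ inside $R$ is *barred* if it leaves a member of $\mathcal P$.
- A *middle set* is a set $X$ with $S'\subseteq X\subseteq S$. It is *ordinary* if no barred edge enters it.

Suppose all subsets of $R$ have degrees at least $K+a$, where $a>0$. Then every member of $\mathcal P$ that splits $R$ is a middle set. By (2),

$$\rho(X)\ge K+2a\quad\text{for each middle set $X$ that crosses a member of }\mathcal P.\tag{5}$$

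This covers every middle set that is not ordinary.

**Lemma 4.1** *Let $R$ be a light $\mathcal I$-tie of $\bar x$ with edges $e,e'$. Let $X\ne S,S'$ be an ordinary middle set and put $\sigma=\rho(X)-\rho(S')$. Then $\sigma\ge q(\bar x_e)$ at $\bar x$.*

*Now let $y_e,y_{e'}$ vary in $[0,1]$, and let at most one forward unit edge vary as well, keeping $\rho(S)=\rho(S')$. Then $\sigma\ge0$, and $\sigma>0$ while $y_e,y_{e'}$ are both fractional.*

**Proof:** At $\bar x$ we have $\sigma>0$, by (5) and the maximality of the family. Modulo 1, $\sigma$ is $0$ or $\pm\bar x_e$. This gives the first claim.

View $\sigma$ as an affine function on the square of pairs $(y_e,y_{e'})$. Along the diagonal through $\bar x$ the third edge is constant and $\sigma$ has slope $0$ or $\pm1$. So at the two ends of this diagonal $\sigma$ takes nonnegative integral values, not both zero.

Passing to an adjacent corner changes two ends by one unit each, with opposite signs in the ring's row. So it changes $\sigma$ by at most 1. Hence $\sigma\ge0$ at all four corners, and $\sigma>0$ in the interior. □

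When the forward edges of $R$ are integral, define a multigraph $D$ from the local graph. Delete the edges between $o$ and $t$, and give each non-forward edge of $F$ the weight $z_e$. Let $\beta$ be the minimum of $K+3\tau$ and all values $\delta_D(X)$ for middle sets $X$.

**Lemma 4.2** *Let $\theta\in\{K+3\tau,K+4\tau\}$ and $W_0\subseteq R$. Assume the following.*

*(a) $\rho_y(S)=\rho_y(S')=K$, and $\rho_y\ge K$ on ordinary middle sets.*

*(b) The non-forward edges of $F$ meeting $R$ have $\sum|y_e-z_e|\le\tau$. Those inside $R$ are barred or have $y_e=z_e$.*

*(c) Every middle set $T\in\mathcal P$ has $\delta_D(T)=\beta$.*

*(d) Every set $X\subseteq R$ has degrees at least $\theta+[X\cap W_0=\emptyset]$ in $D$.*

*Then any unit edge from $o$ to $R$ extends to a path of $D$ that ends on first reaching $W_0\cup\{t\}$ and leaves no member of $\mathcal P$. The path depends only on $D,\theta,W_0$ and its first edge. After it is spliced:*

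- *$\rho_y\ge K$ throughout the local graph;*
- *subsets of $R$ have degrees at least $\theta$ in $D$;*
- *middle sets have $\delta_D\ge\beta$;*
- *if $\delta_y\ge K$ held for all middle sets, they now have $\delta_y\ge K-\tau$.*

**Proof:** By (b) and (d), subsets of $R$ have $y$-degrees at least $K+2\tau$. Let $\kappa=\rho_D(t)\le K$. By (a), (b) and (5), all middle sets have $\rho_D\ge\kappa$. Apply Lemma 2.3 with $W=W_0\cup\{o,t\}$ and
$$h=\kappa\,[o\notin X]+(\theta-\kappa)[o,t\notin X],\qquad g=\beta\,[o\notin X]+(\theta-\beta)[o,t\notin X].$$
The path does not end at $o$, since $\rho_D(R+t)=\kappa$. By (c) it leaves no member of $\mathcal P$. So it uses no barred edge and can be spliced in $y$.

Afterwards ordinary middle sets have $\rho_y=\rho_D+K-\kappa\ge K$. Subsets of $R$ still have $y$-degrees at least $K+2\tau$, and (5) handles the other middle sets. The last claim holds because $\delta_y-\delta_D$ is at least $-\tau$ on middle sets and varies by at most $\tau$ among them. □

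Apply the lemma at each junction, as follows. Let $e$ be a tie edge whose head is in the junction, and let $e'$ be the other tie edge. In the local graph set $y_e=1$, give $e'$ the value required by the tie, and adjust the weight from $o$ to $t$ so that $\rho(S')=K$. Take $\theta=K+4\tau$ and $W_0=\emptyset$. Lemma 4.1 gives (a), lightness gives (b) and (d), and the choice of $z$ gives (c). We obtain a path $Q$ from $o$ to $t$ that starts with $e$. We do not splice it yet.

Suppose $Q$ ends with $e'$. Then we can delete the edges of $Q$ and add one edge along $Q$ of weight $\bar x_e$. The cost does not increase, no other local graph changes, and $\Phi$ drops by at least $\sqrt\varphi$. If this happens at half the junctions, Lemmas 4.2 and 2.1 finish the round.

Otherwise discard those blocks and let $J$ count the rest. In each remaining block the last edge of $Q$ is a unit edge. Call it the block's *probe*. The *offset* of a probe is its weight minus 1.

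### The Process

Probes will be lengthened by splicing. The inner vertices of a spliced path are *visited* by the probe. A ring in which we splice becomes a *zone*, unless it already lies in one. So zones are disjoint, and each is a union of parts. A zone is *spoiled* if it contains a member of $\mathcal I$.

A probe is *parked*, with its weight fixed at 1, in two situations. It parks *at home* as soon as its head lies in an $\mathcal I$-tie of its own block. It parks *on a host* when rule 3 below ends at a vertex visited by another probe, the host.

The variables are the fractional edges of $F$, in $[0,1]$, and the unparked probes, with offsets in $[-\eta\varphi,\eta\varphi]$. An edge of $F$ that becomes integral is fixed for good. The constraints are these.

- $\rho_y\ge K$ for all sets, with equality on $\mathcal I$.
- $\delta_y=K$ on $\mathcal P$, and $\delta_y\ge K$ for compatible sets that split no zone.
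- The total mass is constant, and each zone has mass at most $\tau$.
- Each zone $S-S'$ has $\delta_y(S')\ge\delta_D(t)+K-\tau-\beta$. Here $D$ and $\beta$ are taken just before the zone's first splice, so the right side is a fixed integer.

Apply the following rules until none applies.

1. If $y$ is not an extreme point, move.

2. Suppose $X\notin\mathcal I$ is compatible, $\rho_y(X)=K$, and $X$ lies in a zone or crosses no member of $\mathcal P$. Add $X$ to $\mathcal I$. If $X$ lies in a zone, delete from $\mathcal P$ all members that split this zone.

3. Suppose the head of an unparked probe lies in a *passable* $\mathcal I$-ring $R$. Extend the probe by Lemma 4.2 and splice. Take $W_0$ to be the visited vertices of $R$. Take $\theta=K+3\tau$ inside a spoiled zone and $\theta=K+4\tau$ elsewhere.

A ring $R$ is passable if it is light, contains no tail of a probe, and has integral forward edges. If $R$ lies in a spoiled zone, we also require every edge of $F$ that meets $R$ and has $y_e\ne z_e$ to be fractional and to have an end outside $R$.

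Probes descend. Their heads and visited vertices lie in the lower set $S'$ of their junction, while their tails stay in the junction. Each use of rule 3 parks a probe or moves its head into a smaller member of $\mathcal I$. So the process terminates.

An edge of $F$ inside a part leaves an original member of $\mathcal O$. Hence outside the spoiled zones every such edge is barred.

**Lemma 4.3** *Rule 3 is well defined and keeps $y$ feasible. At all times:*

*(i) a subset $X$ of a part has degrees at least $K+3\tau-\mathrm{load}(X)$;*

*(ii) a compatible set $Y$ has $\delta_y(Y)\ge K-2\tau$, and $\delta_y(Y)>K$ if $Y$ lies in a zone.*

*In particular $y$ is $(K-2\tau)$-connected.*

**Proof:** Extend $z$ to the current graph by giving each probe weight 1. We maintain four invariants.

- (I1) $\delta_z\ge K$ on compatible sets, with equality on $\mathcal P$.
- (I2) A subset of a part with no visited vertex has $z$-degrees at least $K+6\tau-\sum|x_e-z_e|$, summed over the edges meeting it.
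- (I3) Inside a zone, subsets of parts have $\rho_z\ge K+3\tau$, and compatible sets have $\delta_z\ge K+3\tau$.
- (I4) A compatible middle set of a zone $S-S'$ has $\delta_z$ at least the zone's $\beta$, not counting edges from $S'$ to $V-S$.

Consider a use of rule 3. Hypotheses (a) and (b) of Lemma 4.2 follow from passability, and (c) follows from (I1). By (I2) and lightness, sets avoiding $W_0$ have degrees at least $K+5\tau$ in $D$. It remains to check (d) for sets meeting $W_0$.

In a spoiled zone $D$ agrees with $z$, so (I3) applies. In an unspoiled zone all rings lie on one chain. An edge inside the zone with $y_e\ne z_e$ leaves a member of $\mathcal P$, so it enters no set of that chain. Hence every $D$ used in this zone has the same weights on $F$, namely $y$ on the zone's forward edges and $z$ elsewhere. So the bound $K+4\tau$ carries over from one splice to the next.

A splice changes no other local graph of $y$. It lowers no degree of a subset of a part that avoids the visited vertices. The conclusions of Lemma 4.2 now give (I1)–(I4), since $D$ and $z$ differ by at most $\tau$ on $R$.

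For a middle set $Y$ of a zone, $(\delta_y-\delta_z)(Y)$ and $(\delta_y-\delta_z)(S')$ differ by at most $\tau$. Take $Y$ to attain $\beta$. This shows that a new zone satisfies its constraint. (If $\beta=K+3\tau$ the constraint is trivial.) The same comparison with (I4) gives $\delta_y(Y)\ge K-2\tau$ from then on.

The other claims follow from (I2), (I3) and Lemma 2.1, noting that no probe has its tail in a zone. □

When the process stops, choose $\mathcal O$ afresh. Extend $\mathcal P$ to a maximal laminar family, using compatible sets that split no zone and have $\delta_y=K$. Then add $S'$ for each zone whose constraint on $\delta_y(S')$ is tight. The family $\mathcal L=\mathcal I\cup\mathcal O$ is laminar, and its rows have integral values.

**Lemma 4.4** *$\mathcal L$ has few minimal members. Its rows and few further rows span all tight constraints other than bounds on variables.*

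**Proof:** Minimal members have load at least $3\tau$ by Lemma 4.3(i), so there are few of them. There are few tight mass constraints. By (1), $\mathcal O$ spans the tight out-degree constraints.

Suppose $\rho_y(X)=K$ and the row of $X$ is not spanned. Choose $X$ to cross as few members of $\mathcal I\cup\mathcal P$ as possible. By (1), $X$ is compatible. By rule 2 it lies in no zone and crosses some $T\in\mathcal P$. Then $X$ and $T$ belong to the same local graph.

If the corresponding part lies in a zone, so does $T-X$. Then (2) contradicts Lemma 4.3(ii). Otherwise the constraint $\delta_y(T-X)\ge K$ is present. So (2) holds with equality, and expresses the row of $X$ through the spanned rows of $X-T$, $T-X$ and $T$. □

### What the Process Achieves

Call a marked edge *far* if $|y_e-\bar x_e|\ge\varphi/4$. Let $f$ be the number of far edges.

An $\mathcal I$-tie is *intact* if it is still a part, and is light both at $\bar x$ and now. An $\mathcal O$-tie $T-T'$ is intact if $T,T'\in\mathcal P$ and $T-T'$ contains no member of $\mathcal L$. A block is *damaged* if it has a far edge or a tie that is not intact.

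**Lemma 4.5** *All but $O(f+\eta J)$ marked ties are intact. If the two edges of an intact tie are fractional, its two ends belong to the same cell of $\mathcal L$.*

**Proof:** A spoiled zone has load at least $3\tau$ and mass at most $\tau$. So there are $O(\eta\varphi J/\tau)$ spoiled zones. Each meets at most $\tau/\varphi$ marked edges. The sets deleted from $\mathcal P$ for one zone form a chain of middle sets. Thus the deletions affect few marked $\mathcal O$-ties. Also, few ties contain a member of $\mathcal L$, and few $\mathcal I$-ties fail to be light.

Consider any other marked $\mathcal I$-tie $S-S'$ that has no far edge but is no longer a part. Let $X$ be the first member of $\mathcal I$ to split it. $X$ is a middle set that crossed no member of $\mathcal P$, so it is ordinary. By Lemma 4.1, $\rho(X)-\rho(S')$ has fallen from at least $\varphi$ to 0. Splices do not change this quantity, and they occur at offset 0. So the fall comes from the two tie edges and from the present offsets of probes with an end in the tie. These offsets therefore total at least $\varphi/2$, which can happen for only $O(\eta J)$ ties.

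The second claim is clear for $\mathcal I$-ties. An intact $\mathcal O$-tie is divided into cells by a chain of members of $\mathcal O$. No probe leaves a set of this chain. Such a set would lie in the probe's junction, which contains no original member. An edge of $F$ inside the tie enters a member of $\mathcal I$ nested with the chain, so it leaves no set of the chain either. Hence the two tie ends are the only fractional ends of these cells. By integrality they belong to the same cell. □

**Lemma 4.6** *Let $b$ probes have offset $\pm\eta\varphi$ and let $p$ be parked. Then $3b+p\ge J-O(f+\eta J)$.*

**Proof:** Apply Lemma 2.2(ii) to the variables strictly between their bounds. An undamaged block whose probe is such a variable has a junction of degree at least 3. So $n_3\ge J-b-p-O(f+\eta J)$.

At most $2b$ cells contain an end of a probe at its bound. In any other cell of degree 1, integrality shows that the single end belongs to a probe of weight 1. If this end is a tail, or belongs to an $\mathcal O$-cell, the probe's block is damaged. Otherwise the cell is an $\mathcal I$-ring that is not passable. There are four possible reasons.

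- It is not light. There are few such rings.
- It contains the tail of a probe. That probe's block is damaged.
- It lies in a spoiled zone and meets an edge with $|y_e-z_e|=1$. Each zone meets at most $\tau$ such edges, so there are few in all.
- It lies in a spoiled zone and contains a fractional edge. Such an edge occurs in no row of $\mathcal L$, so there are few by Lemma 4.4.

Hence $n_1\le2b+O(f+\eta J)$. □

## 5 Completing the Round

Fix the outcome $y$ of the process. Let $\Gamma'=\sum_{e\in F}B(\bar x_e,y_e)$, and let $\Phi_F$ be the potential of the edges of $F$. Since $\mathbf E[\Gamma'+\Phi_F(y)]=\Phi(\bar x)$, it suffices to construct $x'$ so that the *gain*
$$\Gamma'+\Phi_F(y)-\mathbf E\,\Phi(x')$$
is at least a positive constant times $J\sqrt\varphi$.

Apart from those treated in Case 4, the probes will leave at most $2J$ edges, each within $2\eta\varphi$ of an integer. Together they reduce the gain by $O(\sqrt\eta\,J\sqrt\varphi)$. This is negligible in every case below.

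**Case 1.** $f\ge\eta^{1/4}J$. Take $x'=y$. By (4), $\Gamma'=\Omega(\eta^{1/4}J\sqrt\varphi)$.

In the remaining cases only $o(J)$ blocks are damaged. Call a block *occupied* if one of its $\mathcal I$-ties contains the head of another block's probe.

**Case 2.** At least $J/10$ blocks are occupied, or at least $J/5$ probes are parked on hosts.

We construct $\Omega(J)$ *links*. A link is a variable $\xi\in[-\eta\varphi,\eta\varphi]$, initially 0. It has one end at the junction of a block and the other at a tie of a second block. All these blocks are distinct and undamaged.

Suppose first that many blocks are occupied. Choose one occupying probe for each. Every block is involved with at most two chosen probes, so a third of them involve distinct blocks. Discard those that involve damaged blocks. Each remaining link adds $\xi$ to the weight of its probe.

Suppose instead that many probes are parked on hosts. The graph joining each such probe to its host is 3-colorable. So there is a collection $P$ of at least $J/15$ of them, none of which hosts another. For each host, list the host itself and then the members of $P$ parked on it, in order along its walk. Pair off consecutive entries, and discard pairs that involve a damaged block.

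Consider a pair $p_1,p_2$ with tails $a_1,a_2$ and parking vertices $v_1,v_2$. Its link adds $\xi$ to $p_1$, adds $\xi$ to the piece of the host from $v_1$ to $v_2$, and subtracts $\xi$ from $p_2$. If $p_1$ is the host, $\xi$ is added only to the piece from $a_1$ to $v_2$.

We postpone cutting the hosts into pieces. For now represent the additions by one *signed edge* $a_1v_2$ of weight $\xi$, and count $\xi$ as an offset. Impose the in-degree constraints only on sets that are compatible at this moment.

All local graphs still have nonnegative weights. To see this let $S_i$ be the upper set of the ring in which the host visited $v_i$. If $p_1$ is the host, let $S_1$ be the lower set of its junction. Then $S_1\supseteq S_2$. In the local graph of $U$, the signed edge is a loop or is parallel to a real edge:

- to $p_1$ if $U\not\subseteq S_1$;
- to $p_2$ if $U\subseteq S_2$;
- to the host if $S_2\subsetneq U\subseteq S_1$.

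The last alternative holds for at most one pair on each host. The proof of Lemma 4.4 now takes place within these local graphs, so it remains valid.

For either kind of link, let the links and the fractional marked edges vary, and fix everything else. Apply rules 1 and 2 until they stop, at a point $y'$. Lemmas 4.3–4.5 continue to describe the compatible sets. Let $\Gamma''=\sum B(y_e,y'_e)$. We show that $\Gamma'+\Gamma''=\Omega(\eta^{1/4}J\sqrt\varphi)$.

This follows from (4) if $\eta^{1/4}J$ edges are far at $y'$. Otherwise apply Lemma 2.2(ii) to the fractional marked edges and to the links that are not at a bound and whose blocks are still undamaged. A link acts on the cell rows like an edge with two ends, because the two heads at $v_2$ cancel. Lemma 4.5 gives $n_1=o(J)$, and each of these links creates a cell of degree 3. So there are only $o(J)$ of them.

Thus $\Omega(J)$ links are at a bound and have undamaged blocks. At the junction of such a link, one of the two central edges has moved by at least $\eta\varphi/2$. The ties pass this change on to all $\lambda$ edges on that side. By (4) the block contributes at least $\sqrt\varphi/256$ to $\Gamma''$, as required.

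It remains to cut the hosts and remove the signed edges. This preserves cost. The resulting graph $x'$ differs from $y'$ by a sum of circulations, each comparing a path with the edge that joins its ends.

In the local graph of a part outside the zones, each cut vertex is contracted together with all earlier or all later vertices of its path. So the circulations vanish there.

Now take the local graph of a whole zone. If $v_2$ lies in the zone, the signed edge cancels the change to $p_2$. Otherwise both affect only edges between $o$ and $t$, which contribute equally to the two sides of (1) and (2). So Lemma 2.1 applies in this local graph, and gives $\rho_{y'}\ge K$ and $\delta_{y'}\ge K-2\tau$.

Since probes descend, any circulation that does not vanish here comes from a path starting at $o$. So for a set $X$ of this local graph, $\delta_{x'}(X)-\delta_{y'}(X)$ is the total weight of certain host pieces leaving $X$. It is nonnegative, and it is zero for the two sets bounding the zone. It also equals $\rho_{x'}(X)-\rho_{y'}(X)$, because the difference is a circulation.

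Finally apply Lemma 2.1 to the members of $\mathcal I$ that split no zone. It shows that $x'$ is $(K-2\tau)$-connected.

Call a block *clean* if it is neither damaged nor occupied. If Cases 1 and 2 fail, Lemma 4.6 shows that $J/6$ probes are at a bound or $J/5$ are parked at home. So one of the last two cases holds.

**Case 3.** $\Omega(J)$ clean blocks have their probes at a bound. Take $x'=y$. As in Case 2, each such block has $\lambda$ edges that moved by at least $\eta\varphi/2$. So $\Gamma'=\Omega(J\sqrt\varphi)$.

**Case 4.** $\Omega(J)$ clean blocks have their probes parked at home. All edges of such a block have the same distance $s=\Theta(\varphi)$ from the integers. The probe closes a cycle with the $d\ge1$ block edges between the junction and the tie containing its head. We use only the blocks with $d\ge2$ or only those with $d=1$, whichever are more numerous.

*Suppose $d\ge2$.* Vary each cycle by one parameter, preserving the equations of its ties. Let the parameter $\sigma\in[0,1]$ be the distance of the $d$ edges from their present nearest integers. It starts at $s$, and the probe has offset $\pm(\sigma-s)$. Fix everything else and apply rules 1 and 2 until they stop.

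Consider the cycles with $0<\sigma<1$. The proof of Lemma 4.5 shows that all but few of them have only intact ties. Here the second claim of Lemma 4.1 replaces the bound on offsets. A cycle with intact ties has coefficient zero in every cell row. So by Lemma 4.4 there are few of these as well.

Let $\pi$ be the probability that a given cycle ends with $0<\sigma<1$. We have shown that the average of $\pi$ is $O(\eta)$. If $\sigma$ is integral, the $d$ edges have potential 0 and the probe has potential $\psi(s)$. Since $\mathbf E\,\sigma=s$, the Cauchy–Schwarz inequality bounds the expected change in the cycle's potential by
$$-(d-1)\psi(s)+(d+2)\sqrt{\pi s}.$$
This is at most $-\sqrt s/2$ when $\pi\le10^{-3}$. For the other $O(\eta J)$ cycles, concavity bounds the expected change by $\mathbf E\sqrt{|\sigma-s|}\le\sqrt{2s}$. So the gain is $\Omega(J\sqrt\varphi)$.

*Suppose $d=1$.* Since probes descend, the single edge is $e'$. It runs from the junction to the tie containing the probe's head. Let $w=y_e=y_{e'}$. Recall the path $Q$ that leads from $e$ to the probe. For each block independently, do one of the following.

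- With probability $w$, give $e'$ weight 1. Delete $e$, the inner edges of $Q$ and the probe. Add one edge of weight $w$ along them.
- With probability $1-w$, delete $e$ and $e'$, and add the same new edge of weight $w$.

The expected use of every edge is unchanged, and so is the expected cost. In both outcomes the potential drops by $\psi(w)$.

Only the local graphs of the two ties change. For the junction in the first outcome, Lemma 4.2 applies, because $D$ is the same as when $Q$ was chosen. In the other three situations Lemma 4.1 covers the in-degrees of ordinary middle sets, and their out-degrees do not change. Lightness and (5) cover the remaining sets. Lemma 2.1 shows that the result is $(K-2\tau)$-connected, and the gain is $\Omega(J\sqrt\varphi)$.

This proves Lemma 3.2 and hence Theorem 3.1. □

## 6 Tightness and Mixed Graphs

**Proposition 6.1** *There is a fixed digraph, with fixed costs, on which the integrality gap of $k$-ECSM is $1+\Omega(1/k)$ for infinitely many $k$.*

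**Proof:** For some digraph the cut polyhedron for $k=1$ is not integral [13]. By [2], some integral cost vector then has a nonintegral optimum $L=a/b$, in lowest terms. The costs are nonnegative because the optimum is finite. If $b$ does not divide $k$, every $k$-ECSM costs at least $kL+1/b$. □

**Corollary 6.2** *On mixed graphs with nonnegative costs and no upper bounds, the cut LP for $k$-ECSM has integrality gap at most $2+O(\log^2n/k)$.*

**Proof:** As in [5], replace each undirected edge by two opposite directed edges of the same cost. This at most doubles the LP optimum. Now apply Theorem 3.1. □

Our proof does not cover upper bounds, since it may raise the weight of an integral edge. We also leave open whether the factor $\log^2n$ can be removed, and whether the rounding can be carried out in polynomial time.
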